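\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\x}{\bar{x}}
\newcommand{\set}[2]{\left\{#1\,\left\vert\; #2\right.\right\}}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\DeclareMathOperator{\gph}{gph}
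\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title[Clarke Jacobians of regularized least-squares solution maps]{Clarke Jacobians of regularized least-squares solution maps and the exactness of nonsmooth implicit differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the Bouligand and Clarke Jacobians of the solution map of a convex regularized least-squares problem, at points where the Mordukhovich criterion holds and with the measurement vector among the parameters. The formula holds for every closed, proper, convex regularizer if the design matrix varies and the residual is nonzero. It holds for a fixed design if the conjugate of the regularizer is $\cC^2$-cone reducible.

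We also characterize the locally Lipschitz maps whose Clarke Jacobians, when inserted into the classical implicit function formula, yield Clarke Jacobians of the solution of every regular, fully perturbed fixed-point equation built on them. For piecewise smooth maps this happens if and only if all edges of the Clarke Jacobian have rank one. In the least-squares setting above, this procedure is always exact for the LASSO and the group LASSO. For the nuclear norm it is exact if strict complementarity fails by at most one in rank, and otherwise it is inexact for all but at most one scaling of each design. Finally, the Clarke Jacobian of a LASSO solution map can be projectively equivalent to the correlation polytope, which rules out linear or semidefinite descriptions of polynomial size.
\end{abstract}

\maketitle

\section{Introduction}

Once the solution of an optimization problem is known to depend on the data in a Lipschitz continuous way, the next thing one needs is its derivative. Newton-type methods and bilevel learning both rely on it. For the structured models of statistics and imaging the solution map has kinks, and at a kink the standard substitute for the derivative is the {\em Clarke Jacobian} $\partial_C$, the convex hull of the {\em Bouligand Jacobian} $\partial_B$ \cite{Cla83}. We study these objects for the solution map $S$ of
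\begin{equation}\label{eq:LS}
\min_{x\in\R^n}\ \frac12\|Ax-b\|^2+\lambda r(x),
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, $\lambda>0$, and $r$ is closed, proper and convex.

Let $\x$ solve \eqref{eq:LS} for the data $(\bar A,\bar b,\bar\lambda)$, and put
\[
\bar v:=\bar\lambda^{-1}\bar A^T(\bar b-\bar A\x)\in\partial r(\x).
\]
Smulansky, Hoheisel and Nghia \cite{SHN26} show that $S$ is single-valued and Lipschitz continuous near these data under the {\em Mordukhovich criterion}
\begin{equation}\label{eq:M}
\ker\bar A\cap\ker\partial^2r(\x|\bar v)=\{0\},
\end{equation}
where $\partial^2r$ is the generalized Hessian. If $r^*$ is $\cC^2$-cone reducible at $\bar v$, then by \cite[Theorem 4.6]{SHN26} this is the first-order condition of Cui et al.\ \cite{CHNS},
\begin{equation}\label{eq:M1}
\ker\bar A\cap\para\partial r^*(\bar v)=\{0\}.
\end{equation}
Finding explicit formulas for $\partial_CS$ is posed as an open problem in \cite[Section 6, ii)]{SHN26}.

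\subsection{Contributions}
Throughout, the parameter $p$ is one of $b$, $(b,\lambda)$ and $(A,b,\lambda)$, and the remaining data are frozen. Let $P$ be the proximal map of $\bar\lambda r$ and let $\bar z:=\x+\bar\lambda\bar v$. The solutions of \eqref{eq:LS} are the solutions of
\begin{equation}\label{eq:FP}
x=P\Big(x+\frac{\bar\lambda}{\lambda}A^T(b-Ax)\Big).
\end{equation}
{\em Nonsmooth implicit differentiation} picks $J\in\partial_CP(\bar z)$ and differentiates \eqref{eq:FP} as if $J$ were the derivative of $P$. Its output is $Z(J)\cL$, where
\begin{equation}\label{eq:Z}
\begin{aligned}
Z(J)&:=(I-J+J\bar A^T\bar A)^{-1}J,\\
\cL(\dot A,\dot b,\dot\lambda)&:=\bar A^T(\dot b-\dot A\x)+\dot A^T(\bar b-\bar A\x)-\dot\lambda\bar v,
\end{aligned}
\end{equation}
and the increments of frozen data are zero. This output may miss $\partial_CS$ for two reasons: the parameters may not reach every piece of $P$, and the nonlinear map $Z$ does not commute with convex hulls. We deal with both.

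\medskip\noindent
I) We resolve the second difficulty for an arbitrary locally Lipschitz map $P$ (Theorem~\ref{thm:exact}). Implicit differentiation returns Clarke Jacobians for all regular, fully perturbed equations $x=P(g(p,x))$ if and only if
\begin{equation}\label{eq:Vintro}
(J,JWJ)\in\co\set{(X,XWX)}{X\in\partial_BP(\bar z)}
\end{equation}
whenever $J$ maximizes $X\mapsto\tr(WX)$ over $\partial_CP(\bar z)$. If $\partial_BP(\bar z)$ is finite, this says that {\em every edge of $\partial_CP(\bar z)$ has a direction of rank one} (Corollary~\ref{cor:edges}). The same test decides whether inverses of Clarke Jacobians are Clarke Jacobians of the inverse, for all regular linear perturbations of a map (Corollary~\ref{cor:inverse}).

\medskip\noindent
II) We answer the question from \cite{SHN26}. Under \eqref{eq:M},
\[
\partial_BS=\set{Z(J)\cL}{J\in\partial_BP(\bar z)}
\]
if $\cL$ is surjective or if $r^*$ is $\cC^2$-cone reducible at $\bar v$ (Theorem~\ref{thm:formula}). The second case covers a fixed underdetermined design. In that case the formula involves only the set $\Omega:=\partial r^*(\bar v)$ and one symmetric matrix $H$. If $\Omega$ is also $\cC^2$-cone reducible at $\x$, one can take $H\succeq0$. For $p=b$, the set $\partial_CS$ is then an explicit {\em affine} image of the Clarke Jacobian of the projection onto an affine copy of $\Omega$ (Theorem~\ref{thm:affine}).

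\medskip\noindent
III) Under both reducibility assumptions, implicit differentiation is exact for all designs satisfying \eqref{eq:M1} if and only if the cone $(I+H/\bar\lambda)^{-1/2}T_\Omega(\x)$ is an orthogonal product of lines and half-lines (Theorem~\ref{thm:LSexact}). For particular regularizers, still under \eqref{eq:M1}, we obtain the following.
\begin{itemize}
\item[i)] It is always exact for the LASSO and the group LASSO.
\item[ii)] For a polyhedral regularizer that violates the cone condition, the failure is visible in the gradient of a scalar loss for a suitable design (Proposition~\ref{prop:loss}).
\item[iii)] For the nuclear norm it is exact if strict complementarity fails by at most one in rank. Otherwise it fails for all but at most one scaling of each design (Proposition~\ref{prop:nuclear}).
\item[iv)] Even for the LASSO, deciding membership in $\partial_CS$ is NP-hard, and $\partial_CS$ has in general no linear or semidefinite description of polynomial size (Proposition~\ref{prop:cor}).
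\end{itemize}

\subsection{Related work}
Lipschitz continuity and directional derivatives of $S$ are studied in \cite{BBH23,CHNS,SHN26}. The more recent papers \cite{NPVV26,YYZ26} treat isolated calmness and Hausdorff Lipschitz continuity. Away from the kinks, the derivative of $S$ is given by Vaiter et al.\ \cite{VDF17} for partly smooth regularizers; see also \cite{Ber22}. Our concern is the kinks themselves.

Bolte et al.\ \cite{BLPS21,BPS24} prove that, for path differentiable data, implicit differentiation produces a {\em conservative Jacobian}. This determines the output almost everywhere, but not at a given kink. They also point out that Clarke Jacobians are not preserved by inversion. We know of no earlier necessary and sufficient condition for exactness. The easy direction of Corollary~\ref{cor:edges} uses a classical mechanism, which also underlies the theorem of Ben-Tal and Teboulle \cite{BT90} on weighted least squares. Rank-one directions in faces play a similar role in Zhang's comparison of quasiconvex and convex hulls \cite{Zha98}.

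It is known that Bouligand Jacobians behave well under inversion and changes of variables \cite{PSS03,Gow04,GfO22}. We use the limiting tangent spaces of Gfrerer and Outrata \cite{GfO22}, and we claim no novelty for Proposition~\ref{prop:B} or for the surjective case of Theorem~\ref{thm:formula}. For nonlinear programs, generalized Jacobians of solutions were computed by Dempe and Vogel \cite{DV01}. The change of variables in Section~\ref{sec:red} follows the reduction approach of Bonnans and Shapiro \cite{BS00}.

\subsection{Organization}
Section~\ref{sec:prelim} collects background. Section~\ref{sec:IFT} contains the general criterion. Section~\ref{sec:red} reduces proximal maps to projections and decides the criterion for these. Section~\ref{sec:LS} treats \eqref{eq:LS}, and Section~\ref{sec:final} lists what remains open.

\medskip\noindent
{\em Notation:} $\Sym^n$ is the space of symmetric $n\times n$ matrices, ordered by the positive semidefinite cone $\Sym^n_+$. Matrices carry the Frobenius norm, and $X^\dagger$ is the pseudoinverse. For a closed convex set $\Omega$ we write $\para\Omega$ for its parallel subspace and $\Pi_\Omega$ for the projection onto it, viewed as a matrix if $\Omega$ is a subspace. Tangent cones $T$ and limiting normal cones $N$ are as in \cite{RoW98}.

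\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from variational analysis}
For a locally Lipschitz map $F$, the set $\partial_BF(\bar p)$ consists of all limits of Jacobians $DF(p_k)$ at points of differentiability $p_k\to\bar p$, and $\partial_CF(\bar p):=\co\partial_BF(\bar p)$. For a proximal map, and so for a projection, all these matrices are symmetric with eigenvalues in $[0,1]$. The relation $w\in\ker\partial^2r(\x|\bar v)$ means that $(0,-w)\in N_{\gph\partial r}(\x,\bar v)$.

A closed convex set $\Omega$ is {\em $\cC^2$-cone reducible} at $\x\in\Omega$ if it coincides near $\x$ with $h^{-1}(K)$, where $K$ is a pointed closed convex cone, $h$ is $\cC^2$, $h(\x)=0$ and $Dh(\x)$ is surjective. A convex function $f$ is $\cC^2$-cone reducible at $\bar v$ if $\epi f$ is so at $(\bar v,f(\bar v))$.

For a set $\Gamma$ and $\bar\xi\in\Gamma$, let $\cS_\Gamma(\bar\xi)$ be the collection of all limits of $T_\Gamma(\xi_k)$, where $\xi_k\to\bar\xi$ in $\Gamma$ and each $T_\Gamma(\xi_k)$ is a subspace; cf.\ \cite{GfO22}.

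\begin{lemma}\label{lem:S}
\begin{itemize}
\item[(a)] If $F$ is Lipschitz near $\bar p\in\R^d$, then
\[
\cS_{\gph F}(\bar p,F(\bar p))=\set{\gph J}{J\in\partial_BF(\bar p)}.
\]
\item[(b)] If $\Xi$ is $\cC^1$, $\Xi(\bar\xi)\in\Gamma$ and $D\Xi(\bar\xi)$ is surjective, then
\[
\cS_{\Xi^{-1}(\Gamma)}(\bar\xi)=\set{D\Xi(\bar\xi)^{-1}(\cT)}{\cT\in\cS_\Gamma(\Xi(\bar\xi))}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) At a point of differentiability $p$, the tangent cone to $\gph F$ is $\gph DF(p)$. Conversely, suppose the tangent cone at $(p,F(p))$ is a subspace. By Lipschitz continuity it projects onto $\R^d$ and contains no $(0,w)$ with $w\ne0$, so it is the graph of a matrix $J$. For $t_k\downarrow0$ and $q_k\to q$, the bounded quotients $(F(p+t_kq_k)-F(p))/t_k$ can accumulate only at $Jq$. Hence $DF(p)=J$.

(b) In suitable local $\cC^1$ coordinates, $\Xi$ is a coordinate projection and $\Xi^{-1}(\Gamma)=\Gamma\times\R^k$. For a product the claim is clear.
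\end{proof}

Applied to the linear isomorphism $(x,v)\mapsto(x+\bar\lambda v,x)$, the lemma gives
\begin{equation}\label{eq:Minty}
\begin{gathered}
\cS_{\gph\partial r}(\x,\bar v)=\set{\cT_J}{J\in\partial_BP(\bar z)},\\
\text{where}\quad\cT_J:=\set{(w,u)}{w=J(w+\bar\lambda u)}.
\end{gathered}
\end{equation}
In particular, for a closed convex set $\Omega\ni\x$, the members of $\cS_{\gph N_\Omega}(\x,0)$ are the subspaces $\set{(R\zeta,(I-R)\zeta)}{\zeta\in\R^n}$ with $R\in\partial_B\Pi_\Omega(\x)$.

\subsection{Linear algebra results}
For square matrices $G,X$ with $I+XG$ invertible, put
\[
\Phi_G(X):=(I+XG)^{-1}X=X(I+GX)^{-1}.
\]
This matrix is symmetric if $G$ and $X$ are. Note that $Z=\Phi_G$ for $G=\bar A^T\bar A-I$.

\begin{lemma}\label{lem:Phi}
\begin{itemize}
\item[(a)] Let $\Phi_G(J)$ and $\Phi_G(J+\Delta)$ be defined. Put $E:=(I+JG)^{-1}$, $E':=(I+GJ)^{-1}$ and $\widehat G:=E'G=\Phi_J(G)$. Then
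\[
\Phi_G(J+\Delta)=\Phi_G(J)+E\,\Phi_{\widehat G}(\Delta)\,E'.
\]
If $G$ and $J$ are symmetric, then $E'=E^T$.
\item[(b)] Let $X\succeq0$ and $G\in\Sym^n$, with $I+tXG$ invertible for all $t\in[0,1]$. Then $\Phi_G(X)\succeq0$ and $\rge\Phi_G(X)=\rge X$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $X=J+\Delta$ we have
\[
(I+JG)\big(\Phi_G(X)-\Phi_G(J)\big)(I+GX)=(I+JG)X-J(I+GX)=\Delta,
\]
and $I+GX=(I+GJ)(I+\widehat G\Delta)$.

(b) We have $\Phi_G(X)=X^{1/2}(I+X^{1/2}GX^{1/2})^{-1}X^{1/2}$. The symmetric matrices $I+tX^{1/2}GX^{1/2}$ are invertible for all $t\in[0,1]$, and hence positive definite.
\end{proof}

\section{An implicit function theorem for Clarke Jacobians}\label{sec:IFT}

In this section $P:\R^n\to\R^n$ is any locally Lipschitz map and $g:\R^d\times\R^n\to\R^n$ is $\cC^1$. We consider a solution $(\bar p,\x)$ of
\begin{equation}\label{eq:gen}
x=P(g(p,x)),
\end{equation}
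and put $\bar z:=g(\bar p,\x)$, $G:=-D_xg(\bar p,\x)$ and $\cL:=D_pg(\bar p,\x)$. This covers \eqref{eq:FP}. With a resolvent for $P$, it also covers the monotone generalized equations of \cite{SHN26}. We call \eqref{eq:gen} {\em regular} if $I+JG$ is invertible for every $J\in\partial_CP(\bar z)$, and {\em fully perturbed} if $\cL$ is surjective. By Clarke's implicit function theorem \cite[Section 7.1]{Cla83}, a regular equation has a locally unique Lipschitz solution map $S$.

\begin{proposition}\label{prop:B}
If \eqref{eq:gen} is regular and fully perturbed, then
\[
\partial_BS(\bar p)=\set{\Phi_G(J)\cL}{J\in\partial_BP(\bar z)}.
\]
\end{proposition}

\begin{proof}
Locally $\gph S=\Xi^{-1}(\gph P)$ for $\Xi(p,x):=(g(p,x),x)$, whose derivative at $(\bar p,\x)$ is surjective. The preimage of $\gph J$ under this derivative is $\set{(q,w)}{w=J(\cL q-Gw)}$, the graph of $\Phi_G(J)\cL$. Now use Lemma~\ref{lem:S}.
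\end{proof}

Thus the output $\Phi_G(J)\cL$ of implicit differentiation lies in $\partial_CS(\bar p)$ if and only if $\Phi_G(J)\in\co\Phi_G(\partial_BP(\bar z))$. In optimization problems all these matrices are symmetric, so we let $\M$ denote either $\R^{n\times n}$ or $\Sym^n$.

\begin{definition}[Exact sets]
Let $\cX\subseteq\M$ be compact. A matrix $G\in\M$ is {\em admissible} if $I+JG$ is invertible for all $J\in\co\cX$. The set $\cX$ is {\em exact in $\M$} if
\begin{equation}\label{eq:E}
\Phi_G(\co\cX)\subseteq\co\Phi_G(\cX)
\end{equation}
for every admissible $G\in\M$.
\end{definition}

\begin{theorem}[Characterization of exactness]\label{thm:exact}
For a compact set $\cX\subseteq\M$ the following are equivalent:
\begin{itemize}
\item[(a)] $\cX$ is exact in $\M$.
\item[(b)] The inclusion \eqref{eq:E} holds for all $G\in\M$ near $0$.
\item[(c)] For every $W\in\M$ and every maximizer $J$ of $X\mapsto\tr(WX)$ over $\co\cX$, there are $X_i\in\cX$ and $\alpha_i>0$ with $\sum_i\alpha_i=1$ such that
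\[
J=\sum_i\alpha_iX_i\quad\text{and}\quad JWJ=\sum_i\alpha_iX_iWX_i.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Small matrices are admissible, so (a) implies (b).

(b)$\Rightarrow$(c): Suppose that (c) fails for $W$ and $J$. Separate $(J,JWJ)$ from the compact convex hull of the points $(X,XWX)$, $X\in\cX$, in $\M\times\M$. This gives $W',G\in\M$ and $\delta>0$ such that the function
\[
q(X):=\tr(W'X)-\tr(GXWX)
\]
satisfies $q(X)\le q(J)-\delta$ on $\cX$. Uniformly on $\co\cX$ we have $\Phi_{\varepsilon G}(X)=X-\varepsilon XGX+O(\varepsilon^2)$, and therefore
\[
\tr\big((W+\varepsilon W')\Phi_{\varepsilon G}(X)\big)=\tr(WX)+\varepsilon q(X)+O(\varepsilon^2).
\]
The value at $J$ exceeds every value on $\cX$ by at least $\varepsilon\delta-O(\varepsilon^2)$. Hence \eqref{eq:E} fails for $\varepsilon G$ whenever $\varepsilon>0$ is small.

(c)$\Rightarrow$(a): Suppose that \eqref{eq:E} fails for an admissible $G$. Then some closed ball in $\M$, with center $O$, contains $\co\Phi_G(\cX)$ but not $\Phi_G(\co\cX)$. Let $J$ maximize $\|\Phi_G(\cdot)-O\|$ over $\co\cX$. Then $J\notin\cX$. With $E,E',\widehat G$ as in Lemma~\ref{lem:Phi}(a), put
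\[
Y:=\Phi_G(J)-O,\qquad W:=E'Y^TE\in\M.
\]
For $\Delta\in\co\cX-J$ and $t\in[0,1]$, that lemma yields
\begin{equation}\label{eq:expansion}
\begin{aligned}
0&\ge\|\Phi_G(J+t\Delta)-O\|^2-\|Y\|^2\\
&=2t\tr(W\Delta)+t^2\big(\|E\Delta E'\|^2-2\tr(\widehat G\Delta W\Delta)\big)+O(t^3).
\end{aligned}
\end{equation}
So $\tr(W\Delta)\le0$ for all such $\Delta$, and (c) applies to $W$ and $J$. The matrices $\Delta_i:=X_i-J$ are nonzero and satisfy
\[
\sum_i\alpha_i\Delta_i=0,\qquad\sum_i\alpha_i\Delta_iW\Delta_i=0.
\]
The first identity forces $\tr(W\Delta_i)=0$ for each $i$. Then \eqref{eq:expansion} gives
\[
2\tr(\widehat G\Delta_iW\Delta_i)\ge\|E\Delta_iE'\|^2>0
\]
for each $i$, which contradicts the second identity.
\end{proof}

A piecewise $\cC^1$ map has finite Bouligand Jacobians \cite[Chapter 4]{Sch12}. In this case the criterion becomes combinatorial.

\begin{corollary}[Rank-one edges]\label{cor:edges}
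A finite set $\cX\subseteq\M$ is exact in $\M$ if and only if every edge of $\co\cX$ is parallel to a matrix of rank one. For $\M=\Sym^n$ this holds if and only if $\co\cX$ is a zonotope $J_0+\sum_i[0,1]\,a_ia_i^T$.
\end{corollary}

\begin{proof}
Let $\cX$ be exact, and take a point $J\notin\cX$ on an edge with direction $\Delta$. Every representation of $J$ uses only points of that edge. So Theorem~\ref{thm:exact}(c) gives $\Delta W\Delta=0$ for each $W$ such that $J$ maximizes $\tr(W\,\cdot)$. These $W$ span the hyperplane $\set{W\in\M}{\tr(W\Delta)=0}$, because $\co\cX$ is a polytope. Hence the linear map $W\mapsto\Delta W\Delta$ has rank at most one on $\M$. With $k=\rank\Delta$, its rank is $k^2$ on $\R^{n\times n}$ and $k(k+1)/2$ on $\Sym^n$. Thus $k=1$.

Conversely, let all edges have rank one, and let $W,J$ be as in (c). We use induction on the dimension of the smallest face $F$ containing $J$, vertices being trivial. Let $\Delta$ be the direction of an edge of $F$. Then $\tr(W\Delta)=0$, and since $\Delta$ has rank one, $\Delta W\Delta=\tr(W\Delta)\Delta=0$. So $X\mapsto XWX$ is affine on the line $J+\R\Delta$. This line leaves $F$ through two points in proper faces of $F$, to which the induction hypothesis applies.

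A plane in $\Sym^n$ spanned by $aa^T$ and $cc^T$ contains no further rank-one direction. So if all edges have rank one, every two-dimensional face is a parallelogram. Such a polytope is a zonotope, and the generators of a zonotope are parallel to its edges \cite[Section 7.3]{Zie95}.
\end{proof}

\begin{corollary}[Inverse functions]\label{cor:inverse}
Let $F:\R^n\to\R^n$ be Lipschitz near $\bar z$. Then $\partial_BF(\bar z)$ is exact in $\R^{n\times n}$ if and only if, for every matrix $M$ such that $\partial_CF(\bar z)+M$ consists of invertible matrices, the local inverse of $F+M$ satisfies
\[
(J+M)^{-1}\in\partial_C(F+M)^{-1}(F(\bar z)+M\bar z)\quad\text{for all }J\in\partial_CF(\bar z).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:S}, the Bouligand Jacobian of the inverse is $(\partial_BF(\bar z)+M)^{-1}$. If $M=G^{-1}$, then $(J+M)^{-1}=G-G\Phi_G(J)G$, so the stated inclusion for $M$ is \eqref{eq:E} for $G$. Both inclusions pass to limits within the open sets of matrices under consideration, and invertible matrices are dense.
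\end{proof}

\begin{example}
If $P$ acts componentwise by piecewise $\cC^1$ functions, its Clarke Jacobians are boxes of diagonal matrices, so implicit differentiation is exact. If $P$ sorts three numbers, then $\partial_CP(0)$ is the Birkhoff polytope. The edge joining $I$ to a $3$-cycle has rank two, so exactness fails.
\hfill$\diamond$
\end{example}

\section{Projections and the role of $\cC^2$-cone reducibility}\label{sec:red}

\subsection{A normal form for the subdifferential}

\begin{lemma}\label{lem:straight}
Let $\Omega$ be $\cC^2$-cone reducible at $\x$ via $h$ and $K$. Put $M:=Dh(\x)$, $T:=T_\Omega(\x)$ and
\[
\varphi(x):=x-\x+M^\dagger\big(h(x)-M(x-\x)\big).
\]
Then $\varphi$ is a local $\cC^2$ diffeomorphism with $D\varphi(\x)=I$ that carries $\Omega$ near $\x$ onto $T$ near $0$. Moreover, $\partial_B\Pi_\Omega(\x)=\partial_B\Pi_T(0)$.
\end{lemma}

\begin{proof}
Clearly $D\varphi(\x)=I$ and $M\varphi=h$. So $\varphi$ carries $\Omega$ locally onto the closed cone $M^{-1}(K)$, which must therefore be $T$. The $\cC^1$ map $(x,v)\mapsto(\varphi(x),D\varphi(x)^{-T}v)$ carries $\gph N_\Omega$ locally onto $\gph N_T$, and its derivative at $(\x,0)$ is the identity. Apply Lemma~\ref{lem:S}(b) and \eqref{eq:Minty}.
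\end{proof}

\begin{proposition}[Normal form]\label{prop:normal}
Let $r^*$ be $\cC^2$-cone reducible at $\bar v$, and let $\x\in\Omega:=\partial r^*(\bar v)$. Then there are $H\in\Sym^n$ and a local $\cC^1$ diffeomorphism $\Psi$ that carries $\gph\partial r$ near $(\x,\bar v)$ onto $\gph N_\Omega$ near $\Psi(\x,\bar v)=(\x,0)$, with
\[
D\Psi(\x,\bar v)(w,u)=(w-Hu,u).
\]
Explicitly, let $h$ be the reduction map of $\epi r^*$ at $\bar e:=(\bar v,r^*(\bar v))$, and let $\mu$ solve $Dh(\bar e)^T\mu=(\x,-1)$. Then one may take
\begin{equation}\label{eq:H}
\ip{u}{Hu}=\ip{\hat u}{\nabla^2\ip{\mu}{h}(\bar e)\,\hat u},\qquad\hat u:=(u,\ip{\x}{u}).
\end{equation}
\end{proposition}

\begin{proof}
Let $\varphi$ be the map of Lemma~\ref{lem:straight} for $\epi r^*$ at $\bar e$. The tangent cone there is the epigraph of the support function $\sigma_\Omega$ \cite[Theorems 8.2 and 8.30]{RoW98}.

Let $\psi(z):=\min_v\{r^*(v)+\frac12\|z-v\|^2\}$ and $\tau(x,v):=\psi(x+v)-\frac12\|x\|^2$. The function $\tau$ is $\cC^1$ and equals $r^*(v)$ on $\gph\partial r$. Since $\nabla\psi(\x+\bar v)=\x$, we have $D\tau(\x,\bar v)(w,u)=\ip{\x}{u}$. For $(x,v)$ near $(\x,\bar v)$ put $e:=(v,\tau(x,v))$, and define $\Psi(x,v):=(x',u')$ by
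\begin{equation}\label{eq:Psi}
\varphi(e)=(u',t'),\qquad(x,-1)=\kappa\,D\varphi(e)^T(x',-1),
\end{equation}
where the scalar $\kappa$ is near $1$. This map is $\cC^1$.

Differentiate \eqref{eq:Psi} at $(\x,\bar v)$ in the direction $(w,u)$. The increment of $e$ is $\hat u$, so that of $u'$ is $u$. The increment $w'$ of $x'$ satisfies
\[
(w,0)=\dot\kappa\,(\x,-1)+(w',0)+\nabla^2\ip{(\x,-1)}{\varphi}(\bar e)\,\hat u.
\]
The Hessian here equals $\nabla^2\ip{\mu}{h}(\bar e)$, because $Dh(\bar e)\varphi=h$. Pairing with the vectors $\hat\xi$, $\xi\in\R^n$, which are orthogonal to $(\x,-1)$, gives $w=w'+Hu$. In particular, $\Psi$ is a local diffeomorphism.

The vector $(x,-1)$ is normal to $\epi r^*$ at $(v,t)$ if and only if $t=r^*(v)$ and $v\in\partial r(x)$. Likewise, $(x',-1)$ is normal to $\epi\sigma_\Omega$ at $(u',t')$ if and only if $t'=\ip{x'}{u'}$ and $u'\in N_\Omega(x')$. The equations \eqref{eq:Psi} describe how normal vectors transform under $\varphi$, so $\Psi$ maps the first graph into the second. Conversely, given $(x',u')\in\gph N_\Omega$ near $(\x,0)$, put $t'=\ip{x'}{u'}$ and solve \eqref{eq:Psi} for $e$, $\kappa$ and $x$. This gives a preimage in $\gph\partial r$ near $(\x,\bar v)$.
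\end{proof}

We call $H\in\Sym^n$ a {\em curvature matrix} of $r^*$ at $(\bar v,\x)$ if $\cS_{\gph\partial r}(\x,\bar v)$ consists of the subspaces
\begin{equation}\label{eq:TR}
\set{\big(R\zeta+H(I-R)\zeta,\ (I-R)\zeta\big)}{\zeta\in\R^n},\qquad R\in\partial_B\Pi_\Omega(\x).
\end{equation}

\begin{corollary}\label{cor:curv}
In Proposition~\ref{prop:normal}, the matrix \eqref{eq:H} is a curvature matrix. If $\Omega$ is $\cC^2$-cone reducible at $\x$, then there is a positive semidefinite curvature matrix.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:S}(b). For the second, let $T:=T_\Omega(\x)$ and $U:=\lin N_\Omega(\x)$, so that $U^\perp$ is the lineality space of $T$. Every $R\in\partial_B\Pi_\Omega(\x)=\partial_B\Pi_T(0)$ fixes $U^\perp$ pointwise. Hence the subspaces \eqref{eq:TR} contain $U^\perp\times\{0\}$ and lie in $\R^n\times U$. They are therefore unchanged if $H$ is replaced by $\Pi_UH\Pi_U$.

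On the full-dimensional cone $U^\perp+N_\Omega(\x)$ we have $\Pi_T=\Pi_{U^\perp}$, so $R=\Pi_{U^\perp}$ occurs. By monotonicity of $\partial r$, we have $\ip{w}{u}\ge0$ on the corresponding subspace. This says that $\Pi_UH\Pi_U\succeq0$.
\end{proof}

\begin{example}\label{ex:H}
If $r$ is polyhedral, then $h$ can be taken affine and $H=0$. Next, suppose that near $\bar v$ we have $r^*=\psi+\delta_K\circ g$. Here $\psi$ and $g$ are $\cC^2$, $\delta_K$ is the indicator of a pointed closed convex cone, $g(\bar v)=0$, and $Dg(\bar v)$ is surjective. With $h(v,t)=(g(v),\psi(v)-t)$, formula \eqref{eq:H} gives
\[
H=\nabla^2\big(\psi+\ip{\mu}{g}\big)(\bar v),\quad\text{where }\ \x=\nabla\psi(\bar v)+Dg(\bar v)^T\mu.
\]
\begin{itemize}
\item[(a)] For the PLQ penalty $\theta_{\mathcal P,B}(x)=\sup_{y\in\mathcal P}\{\ip{x}{y}-\frac12\ip{y}{By}\}$ we get the polyhedron $\Omega=B\bar v+N_{\mathcal P}(\bar v)$ and $H=B$.
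\item[(b)] For the group LASSO $r(x)=\sum_j\|x_j\|$ with disjoint blocks, use $g_j(v)=\frac12(\|v_j\|^2-1)$ for the blocks with $\|\bar v_j\|=1$. Then $\Omega$ is the product of the rays $\R_+\bar v_j$ in these blocks and of $\{0\}$ in the others. The matrix $H$ is block diagonal with blocks $\|\x_j\|I$.
\item[(c)] For the nuclear norm, choose singular vector coordinates in which $\bar v=\Diag(I_s,\Lambda)$ and $\Lambda^T\Lambda\prec I$. Then $\Omega=\set{\Diag(X,0)}{X\in\Sym^s_+}$. Take for $g(v)\in\Sym^s$ the Schur complement of the lower right block of $I-v^Tv$. With $c:=u_{12}+u_{21}^T\Lambda$, this gives
\[
\ip{u}{Hu}=\tr\Big(\x_{11}\big[u_{11}^Tu_{11}+u_{21}^Tu_{21}+c(I-\Lambda^T\Lambda)^{-1}c^T\big]\Big).
\]
The generalized Jacobians of $\Pi_{\Sym^s_+}$ are computed in \cite{MS06}.
\end{itemize}
In all these cases $H\succeq0$, and $\Omega$ is $\cC^2$-cone reducible by \cite[Examples 3.139 and 3.140]{BS00}.
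\hfill$\diamond$
\end{example}

\subsection{Exactness for projections}
For a closed convex set $\Omega$ and $\x\in\Omega$, put
\begin{equation}\label{eq:N}
V:=\para\Omega,\qquad N:=N_\Omega(\x)\cap V,\qquad\cN:=\set{\Pi_V-R}{R\in\partial_B\Pi_\Omega(\x)}.
\end{equation}
The cone $N$ is pointed, and $0\preceq X\preceq\Pi_V$ for all $X\in\cN$. Approaching $\x$ from the relative interior of $\Omega$ shows that $0\in\cN$.

\begin{lemma}\label{lem:N}
\begin{itemize}
\item[(a)] Every nonzero $X\in\cN$ fixes a unit vector of $N$.
\item[(b)] If $X\in\cN$, then $\Pi_{\rge X}\in\cN$.
\item[(c)] If the unit vector $u$ spans an extreme ray of $N$, then $uu^T\in\cN$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Pi_\Omega$ factors through the projection onto the affine hull of $\Omega$, we may assume that $V=\R^n$. Then $X\in\cN$ corresponds to the subspace $\set{((I-X)\zeta,X\zeta)}{\zeta\in\R^n}$ in $\cS_{\gph N_\Omega}(\x,0)$.

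(a) The derivative of $I-\Pi_\Omega$ vanishes in the interior of $\Omega$. It does not exist on the boundary, where the directional derivative of $\Pi_\Omega$ is the projection onto a cone that is not a subspace. At a point of differentiability $z\notin\Omega$, it fixes the normal vector $z-\Pi_\Omega(z)$. Normalize these vectors and pass to the limit.

(b) For $s>0$, the map $(x,v)\mapsto(x,sv)$ preserves $\gph N_\Omega$ and fixes $(\x,0)$. Hence $sX(I-X+sX)^{-1}\in\cN$. Let $s\to\infty$.

(c) Here $\x$ is a boundary point. In suitable orthonormal coordinates, $\Omega$ agrees near $\x=(\bar\xi,f(\bar\xi))$ with the epigraph of a finite convex function $f$. Then $u$ is a positive multiple of $(\eta,-1)$ for an extreme point $\eta$ of $\partial f(\bar\xi)$.

By Alexandrov's theorem \cite[Theorems 13.2 and 13.51]{RoW98}, for almost every $\xi$ there is a matrix $K$ with
\[
\partial f(\xi+\delta)\subseteq\nabla f(\xi)+K\delta+o(\|\delta\|).
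\]
By \cite[Theorem 2.5.1]{Cla83}, $\partial f(\bar\xi)$ is the convex hull of the limits of gradients at such points. So the extreme point $\eta$ is a limit of gradients $\eta_k=\nabla f(\xi_k)$ at such points $\xi_k\to\bar\xi$, with matrices $K_k$. For $t_k>0$, the tangent cone to $\gph N_\Omega$ at $((\xi_k,f(\xi_k)),t_k(\eta_k,-1))$ is the subspace
\[
\set{\big((\delta,\ip{\eta_k}{\delta}),\ \sigma(\eta_k,-1)+t_k(K_k\delta,0)\big)}{\delta\in\R^{n-1},\ \sigma\in\R}.
\]
If $t_k\downarrow0$ fast enough, these subspaces converge to $u^\perp\times\R u$, which corresponds to $X=uu^T$.
\end{proof}

We call a cone {\em rectangular} if it equals $\set{w\in V}{\ip{a_i}{w}\le0,\ i=1,\dots,k}$ for a subspace $V$ and orthonormal vectors $a_i\in V$, where $k=0$ is allowed.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\Omega\subseteq\R^n$ be closed and convex, and let $\x\in\Omega$. If $\partial_B\Pi_\Omega(\x)$ is exact in $\Sym^n$, then $T_\Omega(\x)$ is rectangular. The converse holds if $\Omega$ is $\cC^2$-cone reducible at $\x$.
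\end{theorem}

The proof uses two permanence properties.

\begin{lemma}\label{lem:perm}
Let $\cX\subseteq\Sym^k$ be compact.
\begin{itemize}
\item[(a)] Let $Q\in\R^{n\times k}$ be injective, $J_0\in\Sym^n$ and $\epsilon=\pm1$. Then $J_0+\epsilon\,Q\cX Q^T$ is exact in $\Sym^n$ if and only if $\cX$ is exact in $\Sym^k$.
\item[(b)] If $\cX\subseteq\Sym^k_+$ is exact and $U$ is a subspace, then $\cX_U:=\set{X\in\cX}{\rge X\subseteq U}$ is exact.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write the second identity in Theorem~\ref{thm:exact}(c) as $\sum_i\alpha_i(X_i-J)W(X_i-J)=0$. The claim follows because $W\mapsto Q^TWQ$ is onto $\Sym^k$ and $Y\mapsto QYQ^T$ is injective.

(b) Let $G$ be small and $J\in\co\cX_U$. Write $\Phi_G(J)=\sum_i\alpha_i\Phi_G(X_i)$ as a convex combination with $\alpha_i>0$ and $X_i\in\cX$. By Lemma~\ref{lem:Phi}(b) all terms are positive semidefinite, so
\[
\rge X_i=\rge\Phi_G(X_i)\subseteq\rge\Phi_G(J)\subseteq U.
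\]
Thus $\cX_U$ satisfies Theorem~\ref{thm:exact}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $\partial_B\Pi_\Omega(\x)$ be exact. Since $T_\Omega(\x)$ is the polar of $N$ in $V$, it suffices to show that unit vectors $u_1,u_2$ on distinct extreme rays of $N$ are orthogonal.

Put $U:=\lin\{u_1,u_2\}$, so that $N\cap U=\cone\{u_1,u_2\}$. By Lemma~\ref{lem:perm}, $\cN_U$ is exact as a set of symmetric operators on the plane $U$. By Lemma~\ref{lem:N}, it contains $0$, $u_1u_1^T$ and $u_2u_2^T$, and each nonzero member has the form
\begin{equation}\label{eq:members}
(1-\alpha)uu^T+\alpha I,\qquad\alpha\in[0,1],\quad u\in\cone\{u_1,u_2\},\quad\|u\|=1.
\end{equation}
If some member has $\alpha>0$, then $I\in\cN_U$ by Lemma~\ref{lem:N}(b). Suppose that $\ip{u_1}{u_2}\ne0$. In each of two cases we contradict Theorem~\ref{thm:exact}(c), applied to $-W$.

{\em Case 1: $\ip{u_1}{u_2}<0$, or $I\notin\cN_U$.} Let $n_1,n_2$ be the basis of $U$ dual to $u_1,u_2$, and put $W:=n_1n_2^T+n_2n_1^T$. Then $u^TWu\ge0$ for $u$ as in \eqref{eq:members}, with equality only at $u_1$ and $u_2$. If $\ip{u_1}{u_2}<0$, then also $\tr W=2\ip{n_1}{n_2}>0$. So in either situation the minimizers of $\tr(W\,\cdot)$ on $\cN_U$ are exactly $0$, $u_1u_1^T$ and $u_2u_2^T$, and each satisfies $XWX=0$. But for $J:=\frac12(u_1u_1^T+u_2u_2^T)$ we have
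\[
JWJ=\tfrac14(u_1u_2^T+u_2u_1^T)\ne0.
\]

{\em Case 2: $\ip{u_1}{u_2}>0$ and $I\in\cN_U$.} Let $e$ be the unit bisector of $u_1,u_2$, and put $W:=2ee^T-I$. Then $\tr W=0$. Moreover $u^TWu>0$ for $u$ as in \eqref{eq:members}, because the angle between $u$ and $e$ is less than $\pi/4$. The minimizers are now $0$ and $I$. For $J:=\frac12I$, condition (c) would require $\frac14W=\frac12W$, which is false.

For the converse, Lemma~\ref{lem:straight} shows that $\partial_B\Pi_\Omega(\x)$ is the vertex set of the cube $\Pi_V-\sum_i[0,1]\,a_ia_i^T$. This set is exact by Corollary~\ref{cor:edges}.
\end{proof}

\section{Generalized Jacobians of the least-squares solution map}\label{sec:LS}

We return to the notation of the introduction, with $\Omega=\partial r^*(\bar v)$ and $V=\para\Omega$.

\begin{theorem}[Bouligand and Clarke Jacobians]\label{thm:formula}
Assume \eqref{eq:M}. Then $Z(J)$ is defined for all $J\in\partial_CP(\bar z)$, and $S$ is single-valued and Lipschitz near $\bar p$. Suppose further that one of the following holds:
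\begin{itemize}
\item[(i)] $\cL$ is surjective. This is the case if $\ker\bar A=\{0\}$, or if $p=(A,b,\lambda)$ and $\bar A\x\ne\bar b$.
\item[(ii)] $r^*$ is $\cC^2$-cone reducible at $\bar v$.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\partial_BS(\bar p)=\set{Z(J)\cL}{J\in\partial_BP(\bar z)},
\end{equation}
and $\partial_CS(\bar p)$ is the convex hull of this set. In case (ii), for any curvature matrix $H$, the matrices $Z(J)$ in \eqref{eq:main} are exactly
\begin{equation}\label{eq:ZR}
\big(R+H(I-R)\big)\Big[\bar A^T\bar A\big(R+H(I-R)\big)+\bar\lambda(I-R)\Big]^{-1}
\end{equation}
with $R\in\partial_B\Pi_\Omega(\x)$.
\end{theorem}

\begin{proof}
Let $J\in\partial_CP(\bar z)$ and $(I-J+\bar A^T\bar AJ)\zeta=0$. Pairing with $J\zeta$ gives
\[
\ip{J\zeta}{(I-J)\zeta}+\|\bar AJ\zeta\|^2=0.
\]
Both terms are nonnegative. Hence $\bar AJ\zeta=0$, and then $\zeta=J\zeta\in\ker\bar A$. Since $J$ is a convex combination of matrices $J'\preceq I$ in $\partial_BP(\bar z)$, one of these also fixes $\zeta$. Then $(0,-\zeta)$ lies in $\cT_{J'}^\perp$, which is a limit of regular normal cones to $\gph\partial r$. So $\zeta\in\ker\partial^2r(\x|\bar v)$, and \eqref{eq:M} gives $\zeta=0$. Thus \eqref{eq:FP} is regular. Its locally unique solution is the only one, because the solution sets of \eqref{eq:LS} are convex.

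In case (i), formula \eqref{eq:main} is Proposition~\ref{prop:B}. If $\rho:=\bar b-\bar A\x\ne0$, then the choice $\dot A=\rho c^T/\|\rho\|^2$, $\dot b=\dot A\x$, $\dot\lambda=0$ shows that every $c\in\R^n$ lies in $\rge\cL$.

In case (ii), take $\Psi=(\Psi_1,\Psi_2)$ and $H$ from Proposition~\ref{prop:normal}, and define
\[
\Xi_1(p,x):=\big(x,\lambda^{-1}A^T(b-Ax)\big),\qquad\Xi_2:=(\Psi_1,\Pi_V\Psi_2),
\]
where $\Xi_2$ takes values in $\R^n\times V$. Put $\Gamma:=\gph N_\Omega\cap(\R^n\times V)$. Normal cones to $\Omega$ are invariant under translation by $V^\perp$. So, locally,
\[
\gph\partial r=\Xi_2^{-1}(\Gamma),\qquad\gph S=(\Xi_2\circ\Xi_1)^{-1}(\Gamma).
\]
The derivatives at the reference points are
\[
D\Xi_1(q,w)=\big(w,\bar\lambda^{-1}(\cL q-\bar A^T\bar Aw)\big),\qquad D\Xi_2(w,u)=(w-Hu,\Pi_Vu).
\]
The second is surjective. The range of the first contains $\R^n\times\rge\bar A^T$, and \eqref{eq:M1} says that $\Pi_V(\rge\bar A^T)=V$. Hence $D\Xi_2D\Xi_1$ is surjective, although $D\Xi_1$ need not be.

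Applying Lemma~\ref{lem:S}(b) to both $\Xi_2$ and $\Xi_2\circ\Xi_1$, we obtain
\[
\cS_{\gph S}(\bar p,\x)=\set{(D\Xi_1)^{-1}(\cT)}{\cT\in\cS_{\gph\partial r}(\x,\bar v)}.
\]
For each $c\in\R^n$ there is exactly one $(w,u)\in\cT_J$ with $\bar A^T\bar Aw+\bar\lambda u=c$, and it has $w=Z(J)c$. So $(D\Xi_1)^{-1}(\cT_J)$ is the graph of $Z(J)\cL$, and \eqref{eq:main} follows from \eqref{eq:Minty} and Lemma~\ref{lem:S}(a). Solving the same equation in the parametrization \eqref{eq:TR} gives \eqref{eq:ZR}.
\end{proof}

The assumptions (i) and (ii) cannot both be dropped.

\begin{example}\label{ex:fail}
Let $r(x)=\frac12\|x\|^2+\delta_{\R^2_+}(x)$, $\bar A=(1,-1)$, $\bar b=0$, $\bar\lambda=1$ and $p=b$. Strong convexity gives \eqref{eq:M}, and $S(b)=\frac12(\max\{b,0\},\max\{-b,0\})$. So $\partial_CS(0)$ is the segment from $(\frac12,0)$ to $(0,-\frac12)$. It does not contain $Z(0)\bar A^T=0$, although $0\in\partial_BP(0)$.

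Consequently $r^*$ is not $\cC^2$-cone reducible at $0$. Yet $r=\theta_{\mathcal P,B}\circ M$ with $Mx=(x,x)$, $\mathcal P=\R^2\times\R^2_-$ and $B=\Diag(1,1,0,0)$. This answers the question in \cite[Section 6, iii)]{SHN26} in the negative.
\hfill$\diamond$
\end{example}

\begin{remark}
Regularizers $\theta_{\mathcal P,B}\circ M$ are covered by case (i), but for them \eqref{eq:M} cannot be replaced by \eqref{eq:M1}. Indeed, $r=\frac12\|\cdot\|_\infty^2$ on $\R^2$ arises from $\mathcal P=\set{(y,t)}{\|y\|_1\le t}$, $B=\Diag(0,0,1)$ and $Mx=(x,0)$. Here $\partial r^*(0)=\{0\}$. However, $r(x)=\frac12x_1^2$ where $|x_1|>|x_2|$, so $(0,1)\in\ker\partial^2r(0|0)$. Since $\mathcal P\cap\ker B=\{0\}$, this shows that \cite[Theorem 5.12]{SHN26} needs a further hypothesis. We do not use that result.
\end{remark}

The next formula describes the Clarke Jacobian without taking a further convex hull.

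\begin{theorem}[Reduction to a projection]\label{thm:affine}
Let $r^*$ be $\cC^2$-cone reducible at $\bar v$, with a curvature matrix $H\succeq0$. Assume \eqref{eq:M1} and let $p=b$. Put
\[
\Sigma:=\big(I+\bar\lambda^{-1}\bar AH\bar A^T\big)^{-1/2},\qquad\widetilde\Omega:=\Sigma\bar A(\Omega-\x).
\]
Then
\[
\partial_CS(\bar b)=\set{(\Sigma\bar A\Pi_V)^\dagger R\Sigma+\bar\lambda^{-1}H\bar A^T\Sigma(I-R)\Sigma}{R\in\partial_C\Pi_{\widetilde\Omega}(0)},
\]
and the same holds with $\partial_B$ on both sides.
\end{theorem}

\begin{proof}
Define a closed, proper, convex function $r_0$ by $r_0^*(\bar v+u):=\sigma_\Omega(u)+\frac12\ip{u}{Hu}$. The set $\epi r_0^*$ is the image of the cone $\epi\sigma_\Omega$ under a smooth diffeomorphism. Factoring out the lineality space of that cone shows that $r_0^*$ is $\cC^2$-cone reducible at $\bar v$. Moreover, $\partial r_0^*(\bar v)=\Omega$ and
\[
\gph\partial r_0=\set{(d+Hu,\bar v+u)}{u\in N_\Omega(d)},
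\]
so $H$ is a curvature matrix of $r_0^*$. By Theorem~\ref{thm:formula}, the solution map $S_0$ for $r_0$ satisfies $\partial_BS_0(\bar b)=\partial_BS(\bar b)$.

We now compute $S_0$. For $x=S_0(\bar b+q)$ put $y:=q-\bar A(x-\x)$. The optimality condition says that
\[
x=d+\bar\lambda^{-1}H\bar A^Ty\quad\text{for some $d$ with}\quad\bar A^Ty\in N_\Omega(d).
\]
Put $\omega:=\Sigma\bar A(d-\x)$. Substituting $x$ into the definition of $y$ gives $y=\Sigma(\Sigma q-\omega)$. The inclusion then reads $\Sigma q-\omega\in N_{\widetilde\Omega}(\omega)$, that is, $\omega=\Pi_{\widetilde\Omega}(\Sigma q)$. Since $\bar A$ is injective on $V$, the set $\widetilde\Omega$ is closed and $d-\x=(\Sigma\bar A\Pi_V)^\dagger\omega$. Hence
\begin{equation}\label{eq:S0}
S_0(\bar b+q)=\x+(\Sigma\bar A\Pi_V)^\dagger\omega+\bar\lambda^{-1}H\bar A^T\Sigma(\Sigma q-\omega).
\end{equation}
Conversely, $\omega=\Sigma q-\Sigma^{-1}y$ is an affine function of $(q,x)$. So $S_0$ is differentiable at $\bar b+q$ if and only if $\Pi_{\widetilde\Omega}$ is differentiable at $\Sigma q$. This proves the formula for $\partial_B$. It is affine in $R$, and so passes to convex hulls.
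\end{proof}

For $\bar A=I$ and $\bar b=\bar z$ we have $S=P$, and \eqref{eq:S0} becomes $\x+(I-\Sigma^2)q+\Sigma\omega$. Therefore
\begin{equation}\label{eq:prox}
\partial_BP(\bar z)=I-\Sigma^2+\Sigma\,\partial_B\Pi_{\Sigma(\Omega-\x)}(0)\,\Sigma,\qquad\Sigma=(I+H/\bar\lambda)^{-1/2}.
\end{equation}

We say that {\em implicit differentiation is exact} for given data if $Z(J)\cL\in\partial_CS(\bar p)$ for all $J\in\partial_CP(\bar z)$.

\begin{theorem}[Exactness of implicit differentiation]\label{thm:LSexact}
Fix $\bar\lambda>0$ and $(\x,\bar v)\in\gph\partial r$, and consider data with $\bar A^T(\bar b-\bar A\x)=\bar\lambda\bar v$. The following are equivalent:
\begin{itemize}
\item[(a)] Implicit differentiation is exact for all such data and all choices of $p$ that satisfy \eqref{eq:M} and one of (i), (ii) in Theorem~\ref{thm:formula}.
\item[(b)] It is exact for $p=b$ and all such data with $\bar A\in\R^{n\times n}$ near $I$.
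\item[(c)] The relation \eqref{eq:Vintro} holds for all $W\in\Sym^n$ and all maximizers $J$ of $\tr(W\,\cdot)$ over $\partial_CP(\bar z)$.
\end{itemize}
Suppose that $r^*$ and $\Omega$ are $\cC^2$-cone reducible at $\bar v$ and $\x$, respectively, and let $H\succeq0$ be a curvature matrix. Then these conditions are also equivalent to:
\begin{itemize}
\item[(d)] The cone $(I+H/\bar\lambda)^{-1/2}\,T_\Omega(\x)$ is rectangular.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exact}, condition (c) says that $\partial_BP(\bar z)$ is exact in $\Sym^n$. By Theorem~\ref{thm:formula}, $G=\bar A^T\bar A-I$ is admissible for the data in (a), and \eqref{eq:main} holds. So (c) implies (a), and clearly (a) implies (b).

For small $G\in\Sym^n$, take $\bar A=(I+G)^{1/2}$ and $\bar b=\bar A\x+\bar\lambda\bar A^{-1}\bar v$. Then $\cL=\bar A^T$ is invertible, so (b) gives \eqref{eq:E} for $G$. Hence (b) implies (c).

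Finally, (c) is equivalent to (d) by \eqref{eq:prox}, Lemma~\ref{lem:perm}(a) and Theorem~\ref{thm:rigid}.
\end{proof}

By Example~\ref{ex:H}(b), condition (d) holds at every point for the group LASSO, and in particular for the LASSO. For the fused LASSO $r(x)=|x_1-x_2|+|x_2-x_3|$ it fails at $\x=0$, $\bar v=(1,0,-1)$, where $\Omega=\set{x}{x_1\ge x_2\ge x_3}$.

\subsection{Polyhedral regularizers}
Let $r$ be polyhedral, which includes the weighted support functions of \cite[Section 5.1]{SHN26}. Then $H=0$. On the sum of a face $F$ of $\Omega$ and its normal cone, which is a full-dimensional set, $\Pi_\Omega$ is affine with linear part $\Pi_{\para F}$. So \eqref{eq:prox} gives
\begin{equation}\label{eq:faces}
\partial_BP(\bar z)=\partial_B\Pi_\Omega(\x)=\set{\Pi_{\para F}}{F\text{ a face of }\Omega,\ \x\in F}.
\end{equation}

\begin{corollary}\label{cor:poly}
Let $r$ be polyhedral and assume \eqref{eq:M1}. For each face $F$ of $\partial r^*(\bar v)$ containing $\x$, let the columns of $Q_F$ be an orthonormal basis of $\para F$. Then $\partial_CS(\bar p)$ is the polytope whose vertices are
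\[
Q_F\big[(\bar AQ_F)^T\bar AQ_F\big]^{-1}Q_F^T\,\cL,
\]
one for each such face. The expression is read as $0$ if $F$ is a point.
\end{corollary}

\begin{proof}
These are the maps $Z(\Pi_{\para F})\cL$, so \eqref{eq:main} and \eqref{eq:faces} give the convex hull. Restricted to $\dot b$ and multiplied by $\bar A$, they become the orthogonal projectors onto the distinct subspaces $\bar A(\para F)$. Projectors are extreme points of $\set{X}{0\preceq X\preceq I}$, so each of the maps is a vertex.
\end{proof}

In bilevel problems one needs only the gradient of a scalar loss. The failure of exactness persists at that level.

\begin{proposition}[Spurious gradients]\label{prop:loss}
Let $r$ be polyhedral, let $p=b$, and suppose that $T_\Omega(\x)$ is not rectangular. Then there are $\bar A$ arbitrarily near $I$, a matrix $J\in\partial_CP(\bar z)$ and a vector $g$ such that, with $\bar b=\bar A\x+\bar\lambda\bar A^{-T}\bar v$,
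\[
(Z(J)\bar A^T)^Tg\notin\partial_C\ip{g}{S(\cdot)}(\bar b).
\]
\end{proposition}

After subtracting a linear function of $b$ from this loss, implicit differentiation returns zero at a point that is not Clarke stationary.

\begin{proof}
In the notation \eqref{eq:N}, the set $\cN$ consists of the projectors onto the spans of the faces of $N$.

We claim that some two-dimensional face of $N$ has nonorthogonal edges. Suppose not, and let $u$ be an extreme unit vector with neighbors $u_j\perp u$. Any other extreme unit vector has the form $\alpha u+\sum_j\beta_ju_j$ with $\beta_j\ge0$, and extremality forces $\alpha\le0$. So the extreme unit vectors have pairwise nonpositive inner products. As they lie in an open half-space, they are linearly independent. Then any two are neighbors, hence orthogonal, and $T_\Omega(\x)$ is rectangular, contrary to assumption.

Let $U$ be the span of such a face, and let $\nu\perp U$ expose it. The proof of Theorem~\ref{thm:rigid} shows that $\cN_U$ is not exact. So there are an arbitrarily small $G\in\Sym^n$, a matrix $X_0\in\co\cN_U$ and $W\in\Sym^n$ with range in $U$ such that
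\begin{equation}\label{eq:sep}
\tr(W\Phi_G(X_0))>\tr(W\Phi_G(X))
\end{equation}
for all $X\in\cN_U$. Lemma~\ref{lem:Phi} gives $\Phi_G(0)\preceq\Phi_G(X_0)\preceq\Phi_G(\Pi_U)$, and $0,\Pi_U\in\cN_U$. Hence $W$ is indefinite, and we can write $W=aa^T-cc^T$.

Now replace $c$ by $c+t\nu$. For $X\in\cN_U$ this changes neither side of \eqref{eq:sep}. For each of the finitely many other $X\in\cN$ we have $\nu^T\Phi_G(X)\nu>0$, so the right side tends to $-\infty$ as $t\to\infty$. Thus for large $t$, \eqref{eq:sep} holds on all of $\cN$.

Put $G_1:=-(I+G\Pi_V)^{-1}G$ and $\bar A:=(I+G_1)^{1/2}$. Lemma~\ref{lem:Phi}(a), applied to $G_1$ at $\Pi_V$, gives $\widehat{G_1}=-G$ and
\[
Z(\Pi_V-X)=Z(\Pi_V)-E\Phi_G(X)E^T.
\]
Let $J:=\Pi_V-X_0$, $g:=E^{-T}(a+c)$ and $h:=E^{-T}(c-a)$. Then \eqref{eq:sep} says that $g^TZ(J)h>g^TZ(R)h$ for all $R\in\partial_BP(\bar z)$. Since $\partial_C\ip{g}{S(\cdot)}(\bar b)=\partial_CS(\bar b)^Tg$ by \cite[Theorem 2.6.6]{Cla83}, the claim follows from \eqref{eq:main}.
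\end{proof}

Given its face, each vertex in Corollary~\ref{cor:poly} costs one linear system. The polytope as a whole is much harder to describe. Recall the {\em correlation polytope} $\mathrm{COR}(n):=\co\set{\xi\xi^T}{\xi\in\{0,1\}^n}$.

\begin{proposition}[The LASSO and the correlation polytope]\label{prop:cor}
Let $r=\|\cdot\|_1$, and let $\bar A\in\R^{(n+1)\times n}$ be the identity with a row of ones appended. Let $\bar b=e_{n+1}$, $\bar\lambda=1$ and $p=b$. Then $\partial_CS(\bar b)$ is projectively equivalent to $\mathrm{COR}(n)$. Consequently:
\begin{itemize}
\item[(a)] Deciding membership in $\partial_CS(\bar b)$ is NP-hard.
\item[(b)] Every linear extended formulation of $\partial_CS(\bar b)$ has at least $(3/2)^n$ inequalities, and every semidefinite one has size at least $2^{cn^{2/13}}$ for an absolute constant $c>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Here $\x=0$, $\bar v=\mathbf 1$, $\Omega=\R^n_+$ and $\bar A^T\bar A=I+\mathbf 1\mathbf 1^T$. By Corollary~\ref{cor:poly} and the Sherman--Morrison formula, the vertices of $\partial_CS(\bar b)$ are
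\[
\Big(\Diag\xi-\frac{\xi\xi^T}{1+\mathbf 1^T\xi}\Big)\bar A^T=\pi(\xi\xi^T),\qquad\xi\in\{0,1\}^n,
\]
where
\[
\pi(X):=\frac{\big(\Diag(\diag X+X\mathbf 1)-X\big)\bar A^T}{1+\tr X}.
\]
The numerator is an injective linear function of $X\in\Sym^n$, since it determines the off-diagonal entries and the row sums. So $\pi$ is an injective projective map on $\set{X\in\Sym^n}{\tr X>-1}$, and it carries $\mathrm{COR}(n)$ onto $\partial_CS(\bar b)$.

Part (a) follows because membership in $\mathrm{COR}(n)$ is NP-complete \cite{Pit91}. A projective equivalence only rescales the slack matrix by positive factors, so it preserves its nonnegative and positive semidefinite ranks. Part (b) therefore follows from the corresponding bounds for $\mathrm{COR}(n)$ in \cite{KW15} and \cite{LRS15}.
\end{proof}

\subsection{The nuclear norm}
In the notation of Example~\ref{ex:H}(c), let $k:=s-\rank\x$. Strict complementarity is the case $k=0$.

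\begin{proposition}\label{prop:nuclear}
Let $r$ be the nuclear norm and assume \eqref{eq:M1}.
\begin{itemize}
\item[(a)] If $k\le1$, then implicit differentiation is exact.
\item[(b)] Let $k\ge2$. For $t>0$ consider the data $\big(t\bar A,\ t\bar A\x+t^{-1}(\bar b-\bar A\x),\ \bar\lambda\big)$, which have the same $\x$ and $\bar v$. Then implicit differentiation is exact for at most one $t$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The cone $T_\Omega(\x)$ is $V$ or a half-space in $V$, so Theorem~\ref{thm:LSexact}(d) holds.

(b) By \eqref{eq:main} it suffices to treat $p=b$. Take $\Sigma$ from \eqref{eq:prox}, and let $\widetilde N$ and $\widetilde\cN$ be the objects \eqref{eq:N} for the set $\Sigma(\Omega-\x)$ at $0$. Then
\[
\partial_BP(\bar z)=J_0-\Sigma\widetilde\cN\Sigma,\qquad J_0:=I-\Sigma\,\Pi_{(\Sigma V)^\perp}\Sigma.
\]
The cone $\widetilde N$ is linearly isomorphic to $\Sym^k_+$. Let $u_1,u_2$ be unit vectors on distinct extreme rays.

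{\em Step 1: a nonzero $X\in\widetilde\cN$ with range in $\lin\{u_1,u_2\}$ has range $\R u_1$ or $\R u_2$.}
The range of $X$ is the projection of the corresponding limiting tangent space onto the normal variable. So the assertion is invariant under linear isomorphisms, and it suffices to check it for the cone $\Sym^s_+$.

The map $I-\Pi_{\Sym^s_+}$ is differentiable only at nonsingular matrices \cite{PSS03}. In an eigenbasis its derivative is an entrywise multiplication, by $1$ on the block of negative eigenvalues and by $0$ on the block of positive eigenvalues. Limits have the same form. So if the range of a limit contains a semidefinite matrix of rank at least two, then the first block has size at least two and the range has dimension at least three. In a plane spanned by two rank-one matrices, this excludes the whole plane and every line spanned by a semidefinite matrix of rank two. Lemma~\ref{lem:N}(a) excludes the lines spanned by indefinite matrices.

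{\em Step 2: a necessary condition for exactness.}
Fix $t$, put $G:=t^2\bar A^T\bar A-I$, and take $E$ and $\widehat G$ from Lemma~\ref{lem:Phi}(a) at $J_0$. For $Y\in\co(\Sigma\widetilde\cN\Sigma)$ we have
\[
Z(J_0-Y)=Z(J_0)-E\,\Phi_{-\widehat G}(Y)\,E^T.
\]
Since $0\in\widetilde\cN$ and $G$ is admissible, Lemma~\ref{lem:Phi}(b) shows that $\Phi_{-\widehat G}(Y)$ is positive semidefinite with range $\rge Y\subseteq\Sigma^2V$.

The map $\bar AE$ is injective on $\Sigma^2V$. Indeed, if $w=Ea\in\ker\bar A$, then $a=(I-J_0)w$ lies in $\Sigma((\Sigma V)^\perp)$, and this subspace meets $\Sigma^2V$ only in $0$. Exactness for $t$ therefore implies that
\[
\Phi_{-\widehat G}(Y)\in\co\Phi_{-\widehat G}(\Sigma\widetilde\cN\Sigma)
\]
for all such $Y$.

Let $Q$ have the columns $a_i:=\Sigma u_i$. By Lemma~\ref{lem:N}(c) we may take $Y=\frac12QQ^T$, and then
\[
\Phi_{-\widehat G}(Y)=Q\,(2I-Q^T\widehat GQ)^{-1}Q^T.
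\]
Comparing ranges and using Step 1, this matrix is a combination of $a_1a_1^T$ and $a_2a_2^T$. Hence $a_1^T\widehat Ga_2=0$. As $k\ge2$, we can let $u_2\to u_1$, which gives $a_1^T\widehat Ga_1=0$.

{\em Step 3.} Since $\widehat G=\Phi_{J_0}(G)$, Lemma~\ref{lem:Phi}(a) yields
\[
\frac{d}{dt}\,a_1^T\widehat Ga_1=2t\,\|\bar AEa_1\|^2>0.
\]
So the condition found in Step 2 holds for at most one $t$.
\end{proof}

\section{Final Remarks}\label{sec:final}

Under the hypotheses of Theorem~\ref{thm:formula}, implicit differentiation with a Bouligand Jacobian of the proximal map always returns a Bouligand Jacobian of the solution map, and it returns all of them. Using an arbitrary Clarke Jacobian of the proximal map is safe for all designs exactly when \eqref{eq:Vintro} holds. When that condition fails, one can average after applying $Z$, or use Theorem~\ref{thm:affine} where it applies.

Three questions are not settled here.
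\begin{itemize}
\item[i)] Our formulas need $b$ among the parameters. They do not determine the Clarke Jacobian with respect to $\lambda$ alone.
\item[ii)] Example~\ref{ex:fail} shows that \eqref{eq:main} can fail for a fixed underdetermined design without reducibility. We do not know exactly which regularizers satisfy it for all designs.
\item[iii)] Proposition~\ref{prop:loss} is proved only for polyhedral regularizers. It is open whether the failure for the nuclear norm is always visible in a scalar loss.
\end{itemize}

\end{document}
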